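# LOCAL STABILITY OF STATIONARY EQUILIBRIA AT EVERY REVISION RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study large population dynamic games in which agents rewrite their long-run plans at Poisson times. Pęski and Szentes (2013) give a sine wave test for the stability of a stationary equilibrium when revisions are sufficiently rare. We characterize exponential stability under the best response dynamic at every revision rate. It is equivalent to their test together with a finite-dimensional rank condition, which the eigenvalues in their test do not determine. We also identify all possible sets of stable rates: apart from the empty set, they are exactly the finite unions of open intervals that contain all small rates. For the learning dynamic, we give sufficient and almost necessary conditions at every rate, and show that fast revision can stabilize an equilibrium that fails the sine wave test.

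## 1. Introduction

In a static population game, the rate at which agents revise their actions has no bearing on stability, since changing it only changes the unit of time. A dynamic game has a clock of its own. Types change and plans are carried out while revisions take place, so the revision rate becomes a real parameter.

Pęski and Szentes (2013), henceforth PS, analyze the case in which this rate, $\lambda$, is small. They attach to each frequency $\omega$ a matrix $K(\omega)$ that describes the response to a sine wave. According to their main theorem (Theorem 2), an equilibrium is stable for $\lambda$ below an unspecified threshold if these matrices are uniformly stable, and unstable if one of them is unstable. The theorem is silent about an equilibrium that passes the test when $\lambda$ is not small.

We remove the restriction on $\lambda$. Our main result, Theorem 1, is a necessary and sufficient condition for exponential stability of the nonlinear best response dynamic at any given rate. We construct a matrix $H_\lambda(z)$, affine in $\lambda$ and in a candidate growth rate $z$, and show that it must have the saddle-path property whenever $\operatorname{Re}z\ge0$. The PS test ensures that $H_\lambda(z)$ has the right number of stable eigenvalues. What it omits is a rank condition on the corresponding subspace. Theorem 1 also proves the instability claim of PS for this dynamic, whose proof is left blank in their draft.

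Theorem 2 describes completely how stability can depend on $\lambda$. Stability may be lost and regained any finite number of times, at arbitrarily prescribed rates. This can happen even when every eigenvalue of every $K(\omega)$ equals $-1$.

Theorem 3 treats agents who forecast from past play. Here the matrices $K(\omega)$ must be replaced by matrices that depend on $\lambda$. As a consequence, the last assertion in Theorem 2 of PS, that an unstable detectable frequency causes instability at every rate, is false.

Several other papers study adjustment in mean field games. Cardaliaguet and Hadikhanloo (2017) let agents learn between repetitions of the game. Neumann (2020) lets them treat the current distribution as permanent. Bai, Laurière, Ren, and Wang (2026) consider monotone potential games. Jin, Yao, and Zhang (2026) study replanning by two populations in a finite-horizon linear-quadratic game, using a spectral radius condition. In macroeconomics, García-Schmidt and Woodford (2019) revise whole paths of expectations in notional time. These dynamics differ from those of PS, and we know of no earlier characterization for the latter at general rates.

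Our tools have classical sources. The distinction between counting eigenvalues and checking a rank is due to Blanchard and Kahn (1980), in the context of determinacy; see also Onatski (2006) and Auclert, Rognlie, and Straub (2023). Similar subspace conditions govern Wiener–Hopf factorization (Bart, Gohberg, Kaashoek, and Ran 2010) and instabilities created by a boundary (Sandstede and Scheel 2000). The averaging in Theorem 3 follows the logic of Marcet and Sargent (1989) and Evans and Honkapohja (2001). The model, the linearization, and the use of Fourier analysis come from PS.

Section 2 recalls the model, and Section 3 gives an example. Section 4 defines the matrices used in the results, which appear in Sections 5 and 6. Section 7 concludes. Complete proofs are in the Appendix and do not rely on any result of PS.

## 2. Model

**2.1. Dynamic game.** A continuum of agents discount at rate $r>0$. Types belong to a finite set $\Theta$ and actions to a Euclidean space $A$. An agent of type $\theta$ who plays $a$ against type $\phi$ playing $b$ receives flow payoff $g(a,\theta,b,\phi)$. Her vector of transition rates is $\gamma(a,\theta,b,\phi)\in\mathbb R^\Theta$. Its coordinates sum to zero and, except for coordinate $\theta$, are nonnegative. As in PS, $g$ and $\gamma$ are bounded and twice continuously differentiable, with bounded derivatives.

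We write $g(a,\theta,e)$ and $\gamma(a,\theta,e)$ for the averages over a population distribution $e$ of pairs $(b,\phi)$. Let $\Phi$ be the span of the vectors $\gamma$, and let $\mathcal A=A^\Theta$. Put $m=\dim\Phi$ and $n=\dim\mathcal A$.

**2.2. Strategies.** Fix a stationary equilibrium, with actions $\alpha^*\in\mathcal A$, type distribution $v^*$, and population distribution $e^*$. We record behavior as a deviation from it.

The population consists of cohorts $c$, distributed according to a probability measure $\mu$. Cohort $c$ has type distribution $v_c=v^*+x_c$, where $x_c\in\Phi$, and currently plays $\alpha^*+y_c$. These data determine $e$, and
$$
\dot x_c=\sum_\theta v_c(\theta)\,\gamma\big(\alpha^*(\theta)+y_c(\theta),\theta,e\big).\tag{2.1}
$$
A *plan* is a bounded continuous function $w_c:\mathbb R_+\to\mathcal A$, where $w_c(s)$ is the deviation intended $s$ units of time from now. A *profile* $(w,x)$ measurably assigns a plan and a current distribution to each cohort. A bar denotes the average over cohorts. We use the norms of PS,
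$$
\|w\|^2=\int\sup_s|w_c(s)|^2\,d\mu,\qquad \|x\|^2=\int|x_c|^2\,d\mu,\qquad \|y\|^2=\int|y_c|^2\,d\mu .
$$

**2.3. Best responses and equilibrium.** If a profile is carried out, (2.1) with $y_c(s)=w_c(s)$ generates a path $e_s$. The value function against this path is the bounded solution of
$$
rV_s(\theta)-\dot V_s(\theta)=\sup_a\big\{g(a,\theta,e_s)+V_s\cdot\gamma(a,\theta,e_s)\big\}.\tag{2.2}
$$
The best response $b(w,x)$ is the plan formed by the maximizers, less $\alpha^*$. Stationary equilibrium means that $x=y=0$ solves (2.1) and that $b(0,0)=0$. Let $V^*$ be the equilibrium value, and let $M=g+V^*\cdot\gamma$.

**2.4. Revision dynamics.** Each agent revises at the jumps of an independent Poisson process with rate $\lambda>0$. Cohorts are subdivided according to their revision dates. The state at date $\tau$ is a profile $(w^\tau,x^\tau)$, and $x^\tau$ follows (2.1) with $y_c(\tau)=w_c^\tau(0)$. An agent who revises at date $u$ adopts a plan $b^u$, so that $w_c^\tau(s)=b^u(s+\tau-u)$ until her next revision. Before her first revision, she follows her initial plan.

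*Best response dynamic.* Revising agents see the current plans, so $b^\tau=b(w^\tau,x^\tau)$. The dynamic starts at date $0$. The distance from equilibrium is $\rho(\tau)=\|w^\tau\|+\|x^\tau\|$.

*Learning dynamic.* Fix a finite set $\Omega\subset\mathbb R_+$ containing $0$. Let $f_c^\tau$ be the least squares fit to $y_c$ on $[0,\tau]$ among trigonometric polynomials with frequencies in $\Omega$. Then $b^\tau=b(f^\tau(\tau+\cdot),x^\tau)$.

Unless $\Omega=\{0\}$, this regression degenerates as $\tau\downarrow0$. We therefore start the dynamic at a date $t_0>0$, whereas PS start it at $0$, and we include the record of play on $[0,t_0]$ in the initial perturbation. The distance from equilibrium is
$$
\rho(\tau)=\|w^\tau\|+\|x^\tau\|+h(\tau),\qquad h(\tau)=\frac1\tau\int_0^\tau\|y(u)\|\,du .
$$

*Stability.* Under the best response dynamic, the equilibrium is:

- *$\lambda$-stable* if $\rho(\tau)\to0$ after every sufficiently small perturbation;
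- *exponentially $\lambda$-stable* if there are $C,\nu>0$ such that $\rho(\tau)\le Ce^{-\nu\tau}\rho(0)$ after every sufficiently small perturbation;
- *$\lambda$-unstable* if there is $\delta>0$ such that arbitrarily small perturbations can lead to $\rho(\tau)\ge\delta$ at some date.

We define $(\Omega,\lambda)$-stability and instability for the learning dynamic in the same way. Appendix C shows that both dynamics are well defined near the equilibrium.

## 3. Example

**3.1. The game.** There are two types, $k=\pm1$, and an action is a pair $(a_1,a_2)$. An agent changes type at rate $(1-ka_2)/2$. Let $w_1,w_2$ be the average actions and $x$ the average type. Payoffs depend on the index $\xi=w_1+w_2-(r+2)x$ and equal
$$
-\tfrac12|a|^2+Z\xi\,\big(a_1-a_2+(r+2)k\big),
$$
where $Z$ is a parameter.[^1] Zero actions and equal shares form a stationary equilibrium.

Let $p$ be half the difference between the values of the two types. Then $\dot x=-x+w_2$, and (2.2) gives
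$$
b_1=Z\xi,\qquad b_2=p-Z\xi,\qquad p(s)=(r+2)\int_s^\infty e^{-(r+1)(t-s)}Z\xi(t)\,dt .
$$

[^1]: In all our examples, the formulas apply as written when action coordinates lie in $[-\frac12,\frac12]$. To obtain bounded functions, replace each coordinate $a$ by $\chi(a)$, where $\chi:\mathbb R\to[-1,1]$ is smooth and nondecreasing, has bounded derivatives, and equals the identity on $[-\frac12,\frac12]$.

**3.2. Sine waves.** Suppose that all variables are proportional to $e^{\zeta s}$, where $\zeta=2\pi i\omega$. Put $\beta=(r+1-\zeta)/(1+\zeta)$. The best response multiplies the amplitudes of $(w_1,w_2)$ by
$$
K(\omega)+I=Z\begin{pmatrix}1&-\beta\\ 1/\beta&-1\end{pmatrix}.
$$
The square of this matrix is zero. Hence all eigenvalues of $K(\omega)$ equal $-1$, as they would in a game with no interaction.

**3.3. A perturbation of the near future.** Now let $w_1(s)=\epsilon e^{-s}$, $w_2=0$, and $x=0$. Then $p=Z\xi=Zw_1$, so the best response is $(Zw_1,0)$. Revisions raise the amplitude at rate $\lambda(Z-1)$, while the passage of time lowers it at rate $1$. As long as actions remain small, the average plan is exactly
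$$
\bar w_1^\tau(s)=\epsilon\,e^{(\lambda(Z-1)-1)\tau}e^{-s}.
$$
For $Z>1$, the equilibrium is therefore unstable whenever $\lambda>1/(Z-1)$. This threshold can be arbitrarily small.

The response to a sine wave leaves the index unchanged because it includes a change in $x$ built up by earlier play. An agent who revises today cannot change earlier play, so this offset is missing at short horizons.

## 4. Constants

**4.1. Linear operators.** A matrix is *stable* if all its eigenvalues have negative real part, and *unstable* if one has positive real part. Its *stable subspace* is the sum of the generalized eigenspaces for eigenvalues with negative real part. A superscript $\theta\phi$ means evaluation at $(\alpha^*(\theta),\theta,\alpha^*(\phi),\phi)$. Subscripts $a,b$ denote derivatives, and $\Pi$ is the orthogonal projection of $\mathbb R^\Theta$ on $\Phi$.

**4.2. Transitions.** For $x\in\Phi$ and $w\in\mathcal A$, let
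$$
\Gamma x=\sum_{\theta,\phi}x(\theta)v^*(\phi)\gamma^{\theta\phi},\qquad Fx=\Gamma x+\sum_{\theta,\phi}v^*(\theta)x(\phi)\gamma^{\theta\phi},
$$
$$
Gw=\sum_{\theta,\phi}v^*(\theta)v^*(\phi)\big(\gamma_a^{\theta\phi}w(\theta)+\gamma_b^{\theta\phi}w(\phi)\big).
$$
PS denote the first two operators by $\Gamma^*$ and $\Gamma^*_{+\Theta}$. The following assumption is maintained throughout.

**Assumption.**

1. The operators $\Gamma$ and $F$ are stable, and for each $\theta$ the Hessian of $M(\cdot,\theta,e^*)$ at $\alpha^*(\theta)$ is negative definite.
2. The distribution $v^*$ has full support. The supremum of $M(\cdot,\theta,e^*)$ outside any neighborhood of $\alpha^*(\theta)$ is strictly below its maximum.

Part 1 is the hypothesis of Theorem 2 of PS. Part 2 makes explicit two things their arguments use: the distribution can be perturbed in every direction of $\Phi$, and best responses to small perturbations are small.

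**4.3. Payoffs and best responses.** Let $N=rI-\Gamma^\top$, so that $-N$ is stable. Define
$$
Q_xx+Q_ww=\Pi\Big(\sum_\phi\big[M^{\theta\phi}x(\phi)+v^*(\phi)M_b^{\theta\phi}w(\phi)\big]\Big)_{\theta\in\Theta},
$$
and, for $p\in\Phi$,
$$
(R_xx+R_ww+R_pp)(\theta)=-\Big(\sum_\phi v^*(\phi)M_{aa}^{\theta\phi}\Big)^{-1}\sum_\phi\Big[M_a^{\theta\phi}x(\phi)+v^*(\phi)\big(M_{ab}^{\theta\phi}w(\phi)+(\gamma_a^{\theta\phi})^\top p\big)\Big].
$$
The linearized best response to an average plan $w$ and an average distribution $x_0$ is
$$
B(w,x_0)=R_xx+R_ww+R_pp,\quad\text{where}\quad x'=Fx+Gw,\quad p'=Np-Q_xx-Q_ww,\tag{4.1}
$$
with $x(0)=x_0$ and $p$ bounded. Substituting functions proportional to $e^{\zeta s}$ leads to
$$
\hat K(\zeta)=R_w-I+R_x(\zeta-F)^{-1}G+R_p(N-\zeta)^{-1}\big(Q_w+Q_x(\zeta-F)^{-1}G\big).
$$
The matrices of PS are $K(\omega)=\hat K(2\pi i\omega)$.[^2] Let $s_K$ be the supremum, over $\omega\in\mathbb R$, of the real parts of their eigenvalues. The family is *uniformly stable* if $s_K<0$.

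[^2]: That is, $K(\omega)+I$ is the response to a sine wave. In the printed formula (6.1) of PS, $\omega$ has the same sign in both resolvents. Transforming the kernels in their Appendices C and D gives opposite signs, as here.

**4.4. The rank condition.** For $z\in\mathbb C$, define an operator on complex triples $(x,w,p)$ by
$$
H_\lambda(z)=\begin{pmatrix}F&G&0\\ -\lambda R_x&(z+\lambda)I-\lambda R_w&-\lambda R_p\\ -Q_x&-Q_w&N\end{pmatrix}.
$$
We call $z$ a *$\lambda$-root* if $\operatorname{Re}z\ge0$ and the stable subspace of $H_\lambda(z)$ contains a nonzero vector with $x=0$.

If $s_K<0$ and $\operatorname{Re}z\ge0$, this subspace has dimension $m$ (Lemma 4). To test $z$, one takes a basis of the subspace and computes the $m\times m$ determinant of its $x$-components. The roots are the points at which the determinant vanishes.

## 5. Stability with respect to the best response dynamic

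**Theorem 1.** *Fix any $\lambda>0$.*

1. *The stationary equilibrium is exponentially $\lambda$-stable if and only if the family $K(\omega)$ is uniformly stable and there is no $\lambda$-root.*
2. *It is $\lambda$-unstable if some $K(\omega)$ is unstable, or if there is a $\lambda$-root with positive real part.*

There are thus two sources of exponential divergence. One consists of the sine waves of PS. The other consists of plans that decay with the horizon but grow with calendar time, as in Section 3.

The second source is absent when $s_K<0$, $R_x=0$, and $Q_x=0$, because the stable subspace is then $\{w=p=0\}$. The matching pennies example of PS has $R_x=0$ and $Q_x=0$, so their test is valid there at all rates. The next result gives another way to exclude roots.

**Proposition 1.** *Suppose that $s_K<0$. Take $\sigma\ge0$ such that $F+\sigma I$ is stable. Suppose that, for some Hermitian inner product and some $q\in\mathbb R$,*
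$$
\operatorname{Re}\langle\hat K(\zeta)\alpha,\alpha\rangle\le q\langle\alpha,\alpha\rangle\quad\text{for all }\alpha\text{ and all }\zeta\text{ with }\operatorname{Re}\zeta=-\sigma .
$$
*Then the equilibrium is exponentially $\lambda$-stable whenever $\lambda q<\sigma$.*

Any admissible $\sigma>0$ recovers the sufficient condition of PS, with the explicit threshold
$$
\lambda^*=\frac{\sigma}{\sup_{\operatorname{Re}\zeta=-\sigma}\|\hat K(\zeta)\|}.
$$
If the hypothesis holds with $\sigma=0$ and $q<0$, the equilibrium is stable at all rates.

Let $S$ be the set of rates $\lambda>0$ at which the equilibrium is exponentially $\lambda$-stable.

**Theorem 2.**

1. *If $s_K\ge0$, then $S$ is empty. Otherwise, $S$ is a finite union of open intervals and contains $(0,\lambda^*)$ for some $\lambda^*>0$.*
2. *Conversely, let $S'\subseteq(0,\infty)$ be a finite union of open intervals that contains all sufficiently small rates. There is a game with a stationary equilibrium for which $S=S'$ and $(K(\omega)+I)^2=0$ for every $\omega$. This equilibrium is $\lambda$-unstable at every rate outside the closure of $S'$.*

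The eigenvalues of the matrices $K(\omega)$ therefore decide whether $S$ is empty. Even when they all equal $-1$, they impose no restriction on $S$ beyond part 1.

**5.1. Sketch of the proof of Theorem 1.** To first order, the averages satisfy
$$
\partial_\tau w=\partial_sw+\lambda\big(B(w,x)-w\big),\qquad \dot x=Fx+Gw(0).
$$
We compare this system with one in which plans are defined on the whole line and past actions are revised along with future ones. The latter is governed by $K(\omega)$.

The past affects the future only through the finite-dimensional variable $x$. For this reason, the two evolution operators differ by a compact operator at every $\lambda$. Any additional growth must then come from an eigenvector, and the eigenvector equation is an ordinary differential equation with matrix $H_\lambda(z)$.

To return to the nonlinear dynamic, we show that the dispersion across cohorts is controlled by the averages. Instability requires a gap in the spectrum. A root provides one directly. For an unstable $K(\omega)$, we find one by looking at the periodic behavior of plans at distant horizons.

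## 6. Stability with respect to the learning dynamic

Define
$$
L=R_x+R_p\int_0^\infty e^{-Ns}Q_xe^{Fs}\,ds,\qquad D_\lambda=\begin{pmatrix}F&GL\\ \lambda I&F-\lambda I\end{pmatrix}.
$$
By (4.1), $B(0,x_0)(s)=Le^{Fs}x_0$. Thus $L$ measures the reaction to a surprise in the type distribution. When $D_\lambda$ is stable, let
$$
K_\lambda(\omega)=\Big[I-\lambda L(\zeta+\lambda-F)^{-1}(\zeta-F)^{-1}G\Big]^{-1}K(\omega),\qquad\zeta=2\pi i\omega .
$$
Appendix F shows that the inverse exists.

**Theorem 3.** *Fix any $\lambda>0$.*

1. *If $D_\lambda$ and all $K_\lambda(\omega)$, $\omega\in\Omega$, are stable, then the equilibrium is $(\Omega,\lambda)$-stable for every $t_0>0$. When $\Omega=\{0\}$, this also holds for $t_0=0$.*
2. *If $D_\lambda$ is unstable, or if $D_\lambda$ is stable and $K_\lambda(\omega)$ is unstable for some $\omega\in\Omega$, then the equilibrium is $(\Omega,\lambda)$-unstable for all sufficiently large $t_0$.*

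For small $\lambda$, the matrix $D_\lambda$ is stable and $K_\lambda(\omega)$ is close to $K(\omega)$, so the conditions reduce to those of PS. At other rates, the conclusion can be reversed.

To see this, take two classes $j=1,2$ of equal size, each with types $k=\pm1$. Actions are scalar, and types switch at rate $(1-ka)/2$. Let $w,x\in\mathbb R^2$ be the class averages of actions and types. Class $j$ has payoff $-\frac12a^2+a(R_ww+R_xx)_j$, where
$$
R_w=\begin{pmatrix}2&-1\\-1&1\end{pmatrix},\qquad R_x=\begin{pmatrix}0&2\\0&0\end{pmatrix}.
$$
Differences between the actions of the two types in a class contribute only eigenvalues $-1$. On class averages, $F=-I$, $G=I$, and $L=R_x$. The eigenvalues of $D_\lambda$ are $-1$ and $-1-\lambda$, and
$$
K(0)=\begin{pmatrix}1&1\\-1&0\end{pmatrix},\qquad K_\lambda(0)=\begin{pmatrix}\frac{1-\lambda}{1+\lambda}&1\\-1&0\end{pmatrix}.
$$
The matrix $K(0)$ is unstable, yet the equilibrium is $(\{0\},\lambda)$-stable for every $\lambda>1$.

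**6.1. Sketch of the proof.** Regression coefficients move at speed $1/\tau$, so plans and distributions eventually adjust much faster than forecasts. With forecasts held fixed, this adjustment is governed by $D_\lambda$. If $D_\lambda$ is stable, a forecast with amplitude $a$ at frequency $\omega$ produces a forecast error with amplitude $K_\lambda(\omega)a$. These errors drive the coefficients in logarithmic time.

## 7. Conclusions

Sine waves determine whether an equilibrium is exponentially stable under the best response dynamic at some revision rate. At a given rate, one must also check a rank condition, and the outcome need not be monotone in the rate. Under learning, the rate changes the relevant matrices themselves.

We do not decide whether convergence occurs in the borderline cases where the critical eigenvalues or roots are purely imaginary. For the learning dynamic, we establish instability only when the initial record is sufficiently long.

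## Appendix A. Mathematical preliminaries

The positive constants $C$ and $\nu$ may change from line to line. They may depend on the game, $\lambda$, and $\Omega$, but not on the perturbation. Spectra refer to complexifications.

We use the following consequence of the formula for the essential spectral radius (Nussbaum 1970).

**Fact.** *Let $T$ be a bounded operator on a Banach space. Suppose that each $T^k$ is the sum of a compact operator and an operator of norm at most $Cq^k$. Then, for any $q'>q$, the spectrum of $T$ in $\{|\psi|\ge q'\}$ consists of finitely many eigenvalues of finite multiplicity.*

The next lemma adapts the standard arguments for linearized stability and instability (see Henry 1981, Chapter 5).

**Lemma 1.** *Let $T$ be a bounded operator on a real Banach space. Suppose that vectors $X_k$ and numbers $\rho_k\ge0$ satisfy*
$$
\|X_{k+1}-TX_k\|\le\epsilon\rho_k,\qquad \rho_{k+1}\le(\vartheta+\epsilon)\rho_k+C_0\|X_k\|.\tag{A.1}
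$$
*The following hold if $\epsilon$ is small enough, given $T$, $\vartheta$, and $C_0$.*

*(a) If $\vartheta<1$ and $T$ has spectral radius below $1$, there are $C$ and $q<1$ such that $\|X_k\|+\rho_k\le Cq^k(\|X_0\|+\rho_0)$ for as long as (A.1) holds.*

*(b) Suppose that $\vartheta\le1$, that the spectrum misses a circle $|\psi|=q>1$, and that part of the spectrum lies outside this circle. If $X_0\ne0$ belongs to the outer spectral subspace, $\rho_0\le C_0\|X_0\|$, and (A.1) holds for all $k$, then $\|X_k\|\to\infty$.*

*Proof.* For $\delta\in(0,1)$, write $\epsilon'=C(\delta+\epsilon/\delta)$. We can make $\epsilon'$ arbitrarily small by choosing first $\delta$ and then $\epsilon$.

(a) Take an equivalent norm with $|TX|\le q_0|X|$, where $\vartheta<q_0<1$. Then $u_k=|X_k|+\delta\rho_k$ satisfies $u_{k+1}\le(q_0+\epsilon')u_k$.

(b) Decompose $X=X^++X^-$ into its outer and inner spectral parts. Take equivalent norms with $|TX^+|\ge q_+|X^+|$ and $|TX^-|\le q|X^-|$, where $q_+>q$. Let $u_k=|X_k^+|$ and $l_k=|X_k^-|+\delta\rho_k$. Then
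$$
u_{k+1}\ge q_+u_k-\epsilon'(u_k+l_k),\qquad l_{k+1}\le ql_k+\epsilon'(u_k+l_k).
$$
For small $\delta$, we have $l_0\le u_0$. If $4\epsilon'<q_+-q$, induction gives $l_k\le u_k$ and $u_{k+1}\ge qu_k$. ∎

## Appendix B. Evolution of type distributions

The symbol $\Delta$ denotes a difference between two solutions. For a path of profiles, let $\|y\|_*=\sup_se^{-rs/2}\|y(s)\|$.

**Lemma 2.** *Every solution of (2.1) satisfies*
$$
\dot{\bar x}=F\bar x+G\bar y+O(\|x\|^2+\|y\|^2),\tag{B.1}
$$
$$
\|x(s)\|\le Ce^{-\nu s}\|x(0)\|+C\int_0^se^{-\nu(s-t)}\big(\|y(t)\|+|\bar x(t)|\big)\,dt.\tag{B.2}
$$
*For solutions with $\|x(0)\|+\sup_t\|y(t)\|\le\rho$, where $\rho$ is sufficiently small,*
$$
\|x(s)\|\le Ce^{-\nu s}\|x(0)\|+C\sup_t\|y(t)\|,\tag{B.3}
$$
$$
\|\Delta x\|_*\le C\big(\|\Delta x(0)\|+\|\Delta y\|_*\big).\tag{B.4}
$$
*If $\sup_{c,t}|y_c(t)|$ is also small for both solutions, then (B.3) holds for their differences.*

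*Proof.* Averaging (2.1) and applying Taylor's formula gives (B.1). For an individual cohort,
$$
\dot x_c=\Gamma x_c+O(|y_c|+\|y\|+|\bar x|).
$$
Stability of $\Gamma$ and Minkowski's inequality give (B.2).

As long as $\|x\|\le\delta$, solve (B.1) by variation of constants and substitute into (B.2). Since $F$ is stable, we obtain, with a smaller $\nu$,
$$
\|x(s)\|\le Ce^{-\nu s}\|x(0)\|+C\int_0^se^{-\nu(s-t)}\big(\|y(t)\|+\delta\|x(t)\|\big)\,dt .
$$
For small $\delta$, Gronwall's inequality gives (B.3). For small $\rho$, this bound keeps $\|x\|$ below $\delta$ forever.

For two solutions, subtraction and the Cauchy–Schwarz inequality give
$$
\Delta\dot{\bar x}=F\Delta\bar x+O(\|\Delta y\|+\rho\|\Delta x\|),
$$
$$
\Delta\dot x_c=\Gamma_c(s)\Delta x_c+O\big(|\Delta y_c|+\|\Delta y\|+|\Delta\bar x|+\rho\|\Delta x\|\big).
$$
Here $\Gamma_c(s)$ is the Markov generator faced by cohort $c$ in the first solution. Its transition matrices are stochastic, hence uniformly bounded. Integrating the two equations in turn gives
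$$
\|\Delta x\|_*\le C\big(\|\Delta x(0)\|+\|\Delta y\|_*+\rho\|\Delta x\|_*\big),
$$
which implies (B.4).

If actions are uniformly small, then $\Gamma_c(s)$ is uniformly close to $\Gamma$ on $\Phi$, and its transition matrices decay there at a uniform exponential rate. The proof of (B.3) then applies to the differences. ∎

## Appendix C. Linear approximation to the best response function

**Lemma 3.** *If $\rho=\|w\|+\|x\|$ is small, the best response exists and is unique, and*
$$
\|b(w,x)-B(\bar w,\bar x)\|=o(\rho),\tag{C.1}
$$
*uniformly over profiles. For two such profiles, $\|\Delta b\|_*\le C(\|\Delta w\|_*+\|\Delta x\|)$. If all plans are uniformly small, then also $\|\Delta b\|\le C(\|\Delta w\|+\|\Delta x\|)$.*

*Proof.* Consider two environments. Apply Dynkin's formula to the discounted value function of one, along any strategy played in the other, and use (2.2). Taking the supremum over strategies and exchanging roles gives
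$$
|\Delta V_s|\le C\int_s^\infty e^{-r(t-s)}\big(\|\Delta w(t)\|+\|\Delta x(t)\|\big)\,dt.\tag{C.2}
$$
With (B.3), this shows that $V_s-V^*=O(\rho)$ uniformly in $s$.

The maximand in (2.2) and its gradient are therefore uniformly within $O(\rho)$ of $M(\cdot,\theta,e^*)$ and its gradient. On a compact neighborhood of $\alpha^*(\theta)$, the Hessians differ by $o(1)$. Indeed, by continuity and boundedness, moving an opponent's action by $w_c$ changes a second derivative by at most $\epsilon+C_\epsilon|w_c|$, for any $\epsilon>0$.

By the Assumption, the maximum is attained, and only in a neighborhood of $\alpha^*(\theta)$ on which the maximand is uniformly concave. The maximizer is thus unique and Lipschitz in $(V_s,w(s),x(s))$. In particular, it is continuous in $s$, and $\|b\|=O(\rho)$. The two Lipschitz claims follow from (C.2) and Lemma 2.

Let $p=\Pi(V-V^*)$, and expand the first-order condition. The remainder from cohort $c$ is at most $\epsilon j_c+C_\epsilon j_c^2$, where $j_c=|b|+|V-V^*|+|w_c|+|x_c|$. Its average is $o(\rho)$. Because $\gamma$ takes values in $\Phi$, we obtain
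$$
b=R_x\bar x+R_w\bar w+R_pp+o(\rho).
$$
Replacing the maximizer in (2.2) by $\alpha^*(\theta)$ changes the right side by $O(|b|^2)$. Expanding and applying $\Pi$ gives
$$
p'=Np-Q_x\bar x-Q_w\bar w+O(\rho^2).
$$
These two equations and (B.1) are the system (4.1), with errors that are $o(\rho)$ uniformly in $s$. Since $F$ and $-N$ are stable and $p$ is bounded, (C.1) follows. ∎

**C.1. The dynamics are well defined.** The Poisson clocks have no memory. Hence, for $\tau\ge\tau_0$,
$$
\bar w^\tau(s)=e^{-\lambda(\tau-\tau_0)}\bar w^{\tau_0}(s+\tau-\tau_0)+\lambda\int_{\tau_0}^\tau e^{-\lambda(\tau-u)}b^u(s+\tau-u)\,du,\tag{C.3}
$$
$$
\|w^\tau\|^2\le e^{-\lambda(\tau-\tau_0)}\|w^{\tau_0}\|^2+\lambda\int_{\tau_0}^\tau e^{-\lambda(\tau-u)}\|b^u\|^2\,du.\tag{C.4}
$$

Take a jointly continuous candidate $b^u(s)$, for $u\in[\tau_0,\tau_0+\ell]$, bounded by a small $\delta$. It determines plans, distributions, and forecasts, and hence a new family of best responses.

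By (C.4) and Lemma 3, the new family is bounded by $C(\rho(\tau_0)+\sqrt\ell\,\delta)$ when $\ell\le1$. It is jointly continuous, because plans vary continuously with $\tau$ in $\|\cdot\|_*$. Since a fraction at most $\lambda\ell$ of the agents revise, the map between families has Lipschitz constant $C\sqrt\ell$ in $\sup_u\|\cdot\|_*$.

For small $\ell$ and $\rho(\tau_0)$, the map is thus a contraction of the set of candidates into itself. Each dynamic therefore has a unique path for as long as $\rho$ remains small. If all plans are uniformly small, the same argument works in the unweighted supremum norm.

## Appendix D. Proof of Theorem 1

**D.1. Counting eigenvalues.** Taking a Schur complement gives
$$
\det(\zeta-H_\lambda(z))=\det(\zeta-F)\,\det(\zeta-N)\,\det\big(\zeta-z+\lambda\hat K(\zeta)\big).\tag{D.1}
$$

**Lemma 4.** *Let $\sigma\ge0$ be such that $F+\sigma I$ is stable. Suppose that, for all $z$ in some right half-plane, $H_\lambda(z)$ has no eigenvalue on the line $\operatorname{Re}\zeta=-\sigma$. Then, for these $z$, exactly $m$ eigenvalues lie to the left of the line. The hypothesis holds for $\sigma=0$ and $\operatorname{Re}z>\lambda s_K$.*

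*Proof.* By continuity, the count is constant on the half-plane. Let $z\to+\infty$. The polynomial (D.1), divided by $(-z)^n$, converges to $\det(\zeta-F)\det(\zeta-N)$. Thus $2m$ eigenvalues converge to those of $F$ and $N$. Since $H_\lambda(z)/z$ converges to a projection of rank $n$, the other $n$ eigenvalues are $z(1+o(1))$. The count is therefore $m$.

Finally, by (D.1), $2\pi i\omega$ is an eigenvalue of $H_\lambda(z)$ only if $(z-2\pi i\omega)/\lambda$ is an eigenvalue of $K(\omega)$. ∎

**D.2. The linearized dynamic.** Let $\mathcal X$ be the Banach space of pairs $X=(w,x)$, consisting of a single plan and a vector in $\Phi$, with norm $\sup_s|w(s)|+|x|$. Consider the system
$$
\begin{aligned}
w^\tau(s)&=e^{-\lambda\tau}w^0(s+\tau)+\lambda\int_0^\tau e^{-\lambda(\tau-u)}B(w^u,x^u)(s+\tau-u)\,du,\\
\dot x^\tau&=Fx^\tau+Gw^\tau(0).
\end{aligned}\tag{D.2}
$$
Because $B$ is bounded, Picard iteration gives a unique solution that is jointly continuous in $(\tau,s)$ and bounded for bounded $\tau$. The solution operators $T_\tau$ are bounded and form a semigroup.

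**Lemma 5.** *Fix $\tau>0$.*

*(a) The spectral radius of $T_\tau$ is at least $e^{\lambda s_K\tau}$.*

*(b) Let $q\ge1$ and $q>e^{\lambda s_K\tau}$. The spectrum of $T_\tau$ in $\{|\psi|\ge q\}$ is finite. It consists of the numbers $e^{z\tau}$ in that region for which $z$ is a $\lambda$-root.*

*Proof. Step 1: the whole line.* For a bounded continuous $\varpi:\mathbb R\to\mathcal A$, let $x$ and $p$ be the solutions of the differential equations in (4.1), with input $\varpi$, that are bounded on $\mathbb R$. Define
$$
\mathcal K\varpi=R_xx+(R_w-I)\varpi+R_pp .
$$
The operator $\mathcal K$ is a constant matrix plus convolution with an integrable kernel. Its transfer function is $\hat K$.

If $\operatorname{Re}\psi>s_K$, the rational function $(\psi-\hat K)^{-1}$ is finite on the imaginary axis and at infinity. By partial fractions, it is also the transfer function of a constant plus an integrable kernel. So $\psi-\mathcal K$ is invertible. Since $\mathcal K$ is bounded, it follows that
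$$
\|e^{t\mathcal K}\|\le C_\epsilon e^{(s_K+\epsilon)t}\quad\text{for all }\epsilon>0,\ t\ge0.\tag{D.3}
$$

*Step 2: comparison.* Given $X=(w^0,x^0)$, let $\varpi^0$ be a bounded continuous extension of $w^0$ to $\mathbb R$. Put
$$
\varpi^u=e^{\lambda u\mathcal K}\varpi^0,\qquad \tilde w^u(s)=\varpi^u(u+s),\qquad \tilde x^u=\int_{-\infty}^ue^{F(u-t)}G\varpi^u(t)\,dt .
$$
Then $B(\tilde w^u,\tilde x^u)(s)=((\mathcal K+I)\varpi^u)(u+s)$. Hence $(\tilde w,\tilde x)$ satisfies the first equation of (D.2), and
$$
(w^\tau-\tilde w^\tau)(s)=\lambda\int_0^\tau e^{-\lambda(\tau-u)}B(w^u-\tilde w^u,\,x^u-\tilde x^u)(s+\tau-u)\,du.\tag{D.4}
$$
If a plan $w$ vanishes at infinity, so does $B(w,x)$, for any $x$. Picard iteration in (D.4) therefore shows that $w^\tau-\tilde w^\tau$ vanishes at infinity.

Taking $\varpi^0(s)=e^{2\pi i\omega s}\alpha$ and $x^0=0$, we conclude that $\|T_\tau\|\ge\|e^{\lambda\tau K(\omega)}\|$ for all $\tau$ and $\omega$. This proves (a).

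*Step 3: compactness.* Now extend $w^0$ to negative $s$ by the constant $w^0(0)$. On $[0,\tau]$, the paths $x^u$ and $\tilde x^u$ are bounded and Lipschitz, with constants at most $C_\tau\|X\|$. By the Arzelà–Ascoli theorem, the linear maps from $X$ to these paths are compact.

Gronwall's inequality in (D.4) gives
$$
\|w^\tau-\tilde w^\tau\|\le C_\tau\sup_{u\le\tau}|x^u-\tilde x^u| .
$$
So the operator $X\mapsto T_\tau X-(\tilde w^\tau,0)$ is compact. This holds at each multiple of $\tau$. By (D.3) and the Fact, the spectrum of $T_\tau$ in $\{|\psi|\ge q\}$ consists of finitely many eigenvalues of finite multiplicity.

*Step 4: eigenvectors.* The eigenspace of such an eigenvalue $\psi$ is finite-dimensional and invariant under every $T_u$. Solutions are pointwise continuous in $u$, so the restriction of $T_u$ is a continuous matrix semigroup. Hence there are $X=(w,x_0)\ne0$ and $z$ with $e^{z\tau}=\psi$ and $T_uX=e^{zu}X$ for all $u$.

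By (D.2), the last property is equivalent to
$$
w'=(z+\lambda)w-\lambda B(w,x_0),\qquad zx_0=Fx_0+Gw(0).\tag{D.5}
$$
Adjoin the functions $x$ and $p$ from (4.1), and write $U=(x,w,p)$. The first equation of (D.5) says that $U$ is a bounded solution of $U'=H_\lambda(z)U$. By Lemma 4, there are no imaginary eigenvalues, so this means that $U(0)$ lies in the stable subspace. Also, $U(0)\ne0$ if and only if $X\ne0$.

The second equation says that the $x$-component of $(z-H_\lambda(z))U(0)$ is zero. Since $\operatorname{Re}z\ge0$, the operator $z-H_\lambda(z)$ maps the stable subspace bijectively onto itself. Thus (D.5) has a nonzero solution in $\mathcal X$ if and only if $z$ is a $\lambda$-root. This gives both inclusions in (b). ∎

**D.3. Back to the original dynamic.** Let $X(\tau)=(\bar w^\tau,\bar x^\tau)$. Then $\|X(\tau)\|\le\rho(\tau)$, with equality if all cohorts are identical.

**Lemma 6.** *For every sufficiently large $\ell$, there is $C_0$ with the following property. For each $\epsilon>0$, if $\rho(k\ell)$ is small enough, then the path extends to $[k\ell,(k+1)\ell]$ and satisfies $\rho\le C_0\rho(k\ell)$ there. Moreover, (A.1) holds with $T=T_\ell$, $X_k=X(k\ell)$, $\rho_k=\rho(k\ell)$, and $\vartheta=\frac12$.*

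*Proof.* We may take $k=0$. Lemma 3 gives $\|b^u\|\le C\rho(u)$. By (B.2) and (C.4),
$$
\rho(\tau)^2\le C\rho_0^2+C_\ell\int_0^\tau\rho(u)^2\,du .
$$
Hence $\rho\le C_\ell\rho_0$, and the path extends to $[0,\ell]$.

By (B.1), (C.1), and (C.3), the averages solve (D.2) with errors $o(\rho_0)$. Gronwall's inequality gives
$$
X(u)=T_uX(0)+o(\rho_0)\quad\text{uniformly on }[0,\ell].\tag{D.6}
$$
Using (C.1) again, $\|b^u\|$ and $|\bar x^u|$ are at most $J=C_\ell\|X(0)\|+o(\rho_0)$. Then (C.4) gives $\|w^u\|\le e^{-\lambda u/2}\|w^0\|+J$. Substituting into (B.2) yields
$$
\|w^\ell\|+\|x^\ell\|\le Ce^{-\nu\ell}\big(\|w^0\|+\|x^0\|\big)+CJ,\tag{D.7}
$$
where $C$ and $\nu$ do not depend on $\ell$. Choose $\ell$ so that $Ce^{-\nu\ell}\le\frac12$. ∎

**D.4. Proof of part 1.** By Lemma 5, $T_\ell$ has spectral radius below $1$ if and only if $s_K<0$ and there is no $\lambda$-root.

Suppose that the spectral radius is below $1$. By induction, Lemmas 1(a) and 6 show that a sufficiently small perturbation stays in the region where Lemma 6 applies, and that it decays exponentially.

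Conversely, suppose that the equilibrium is exponentially stable. Give every cohort the initial state $\epsilon X$, for a real $X\in\mathcal X$. This is feasible for small $\epsilon$, because $v^*$ has full support. Dividing (D.6) by $\epsilon$ and letting $\epsilon\to0$ gives $\|T_\ell X\|\le Ce^{-\nu\ell}\|X\|$. For large $\ell$, the spectral radius is therefore below $1$. ∎

**D.5. Proof of part 2.** It suffices to find, for some small $\delta>0$, arbitrarily small perturbations for which $\rho\le\delta$ cannot hold forever.

*Case 1: $s_K\le0$, and there is a root with positive real part.* By Lemma 5(b), $T_\ell$ admits a circle as in Lemma 1(b). Give all cohorts the same small nonzero initial state in the outer spectral subspace. If $\rho\le\delta$ forever, Lemmas 1(b) and 6 give $\|X(k\ell)\|\to\infty$, a contradiction.

*Case 2: $s_K>0$.* By continuity, $K(\omega_0)$ is unstable for some $\omega_0\ne0$. Let $\ell$ be a large multiple of $1/|\omega_0|$, and let $\mathcal P$ be the space of continuous $\ell$-periodic plans.

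On $\mathcal P$, convolution with an integrable kernel is compact. By the Cayley–Hamilton theorem, the characteristic polynomial of $R_w-I$, evaluated at $\mathcal K$, is thus a compact operator. Hence $\mathcal K$ and $T=e^{\lambda\ell\mathcal K}$ have countable spectra on $\mathcal P$. The wave with frequency $\omega_0$ gives $T$ an eigenvalue of modulus above $1$. So $T$ admits a circle as in Lemma 1(b).

Call a plan $w$ *asymptotically periodic* if $w(j\ell+\cdot)$ converges uniformly as the integer $j$ tends to infinity. Denote the limit by $w^\circ\in\mathcal P$. From (4.1), $B(w,x)^\circ=(\mathcal K+I)w^\circ$.

Consider a small profile $(w,x)$ whose plans are uniformly small and asymptotically periodic. We claim that $b(w,x)$ is asymptotically periodic, and that
$$
\|b(w,x)^\circ-(\mathcal K+I)\bar w^\circ\|=o(\|w^\circ\|).\tag{D.8}
$$
To see this, let $(w_{[j]},x_{[j]})$ be the continuation profile after $(w,x)$ has been carried out for time $j\ell$. By dominated convergence, $w_{[j]}\to w^\circ$ in norm. Applying (B.3) to differences gives
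$$
\|x_{[i+j]}-x_{[i+j']}\|\le Ce^{-\nu i\ell}+C\|w_{[j]}-w_{[j']}\| .
$$
So $x_{[j]}$ converges to some $x^\circ$, and (B.3) gives $\|x^\circ\|\le C\|w^\circ\|$. By Lemma 3,
$$
b(w,x)(j\ell+\cdot)=b(w_{[j]},x_{[j]})\to b(w^\circ,x^\circ)
$$
uniformly. Applying (C.1) at $(w^\circ,x^\circ)$ and taking periodic limits proves (D.8).

Now give all cohorts $x^0=0$ and the same small nonzero plan in the outer spectral subspace of $T$. Suppose that $\rho\le\delta$ forever. Then all plans are bounded by $C\delta$. The contraction in Section C.1 works in the supremum norm and, by the claim, preserves the closed class of asymptotically periodic plans. Hence every plan along the path is asymptotically periodic.

The periodic limits satisfy (C.3), (C.4), and (D.8). The corresponding linear equation has solution $(e^{\lambda\tau\mathcal K}w^0)(\tau+\cdot)$, which equals $Tw^0$ at $\tau=\ell$. The proof of Lemma 6, with $x$ omitted and (D.8) in place of (C.1), therefore gives (A.1) for
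$$
X_k=(\bar w^{k\ell})^\circ,\qquad \rho_k=\|(w^{k\ell})^\circ\| .
$$
By Lemma 1(b), $\|X_k\|\to\infty$. This contradicts $\|X_k\|\le\rho(k\ell)\le\delta$. ∎

## Appendix E. Proofs of Proposition 1 and Theorem 2

**E.1. Proof of Proposition 1.** Let $\operatorname{Re}z\ge0$ and $\operatorname{Re}\zeta=-\sigma$. The Hermitian part of $z-\zeta-\lambda\hat K(\zeta)$ is at least $\sigma-\lambda q>0$, so this matrix is invertible. By (D.1) and Lemma 4, $H_\lambda(z)$ has $m$ eigenvalues with real part below $-\sigma$. Since $s_K<0$, these are all of its stable eigenvalues.

Suppose that $z$ is a root. Let $(x,w,p)$ be the corresponding nonzero solution of $U'=H_\lambda(z)U$, with $x(0)=0$. It decays exponentially even after multiplication by $e^{\sigma s}$, and
$$
zw-w'=\lambda\big(R_xx+(R_w-I)w+R_pp\big)\quad\text{for }s>0 .
$$
Extend $w$ and $x$ to $s<0$ by zero, and extend $p$ by $e^{Ns}p(0)$. The differential equations in (4.1) then hold on $\mathbb R$. On the line $\operatorname{Re}\zeta=-\sigma$, the two-sided Laplace transform of the expression in parentheses is thus $\hat K(\zeta)$ times that of $w$.

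Let $J=\int_0^\infty e^{2\sigma s}|w|^2ds$, using the given inner product. Integration by parts and Plancherel's theorem yield
$$
(\operatorname{Re}z+\sigma)J+\tfrac12|w(0)|^2=\operatorname{Re}\int_0^\infty e^{2\sigma s}\langle zw-w',w\rangle\,ds\le\lambda qJ .
$$
Hence $w=0$, and then $x=p=0$, a contradiction. Theorem 1 completes the proof. ∎

**E.2. Proof of Theorem 2, part 1.** If $s_K\ge0$, then $S$ is empty by Theorem 1. Suppose that $s_K<0$. Then $S$ contains all small rates, by Proposition 1.

Gronwall's inequality in (D.2) shows that $T_1$ is norm-continuous in $\lambda$. Having spectral radius below $1$ is an open condition, so $S$ is open.

By Theorem 1 and Lemma 4, a rate $\lambda$ lies outside $S$ exactly when
$$
\prod_{j=1}^m\big(H_\lambda(z)-\zeta_j\big)U=0
$$
for some $z$ with $\operatorname{Re}z\ge0$, some $\zeta_1,\dots,\zeta_m$ with negative real parts, and some $U\ne0$ with zero $x$-component. These are polynomial equations and inequalities in real and imaginary parts. By the Tarski–Seidenberg theorem, a projection of a semialgebraic set is semialgebraic (Bochnak, Coste, and Roy 1998, Chapter 2). So $S$ is an open semialgebraic subset of the line, that is, a finite union of open intervals. ∎

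**E.3. Proof of Theorem 2, part 2.** *The games.* We extend the example of Section 3 to $m$ classes of equal size. A type is a pair $(j,k)$, where the class $j$ is permanent and $k=\pm1$ switches at rate $(\kappa_j-ka_2)/2$, with $\kappa_j\in\{1,2\}$. Put
$$
F=-\operatorname{diag}(\kappa_j),\qquad N=rI-F,\qquad W=N-F .
$$
For a real $m\times m$ matrix $Z$, let
$$
g\big(a,(j,k),b,(l,k')\big)=-\tfrac12|a|^2+mZ_{jl}\,(a_1-a_2+W_{jj}k)\,(b_1+b_2-W_{ll}k').
$$
Zero actions and uniform shares form a stationary equilibrium with $V^*=0$ and $\Gamma=F$. The Assumption holds.

Let $w_1,w_2,x\in\mathbb R^m$ be the class averages, and let $p_j$ be half the difference between the two values in class $j$. Write $\xi=w_1+w_2-Wx$. In these coordinates, (4.1) reads
$$
x'=Fx+w_2,\qquad p'=Np-WZ\xi,\qquad b_1=Z\xi,\qquad b_2=p-Z\xi .
$$
Differences between the actions of the two types in a class do not enter these equations, and are zero in the best response. They can be ignored.

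For a wave, $\xi=w_1-\beta w_2$ and $b_2=\beta^{-1}b_1$, where $\beta=(N-\zeta)(\zeta-F)^{-1}$. The response to any wave therefore has index zero. This proves that $(K(\omega)+I)^2=0$.

*The roots.* Let $\operatorname{Re}z\ge0$ and $\hat z=z+\lambda$. Consider a decaying solution of $U'=H_\lambda(z)U$, and put $u=w_1+w_2$. Then
$$
w_1'=\hat zw_1-\lambda Z\xi,\qquad u'=\hat zu-\lambda p,\qquad p'=Np-WZ\xi.\tag{E.1}
$$
The bounded function $\varphi=u'-Nu+Ww_1$ satisfies $\varphi'=\hat z\varphi$, so it is zero. Since $\xi=u-Wx$, it follows that $\xi'=F\xi$.

Write $\xi(s)=e^{Fs}(\hat z-F)\eta$, with $\eta\in\mathbb C^m$. Solving forward gives $w_1(s)=\lambda Ze^{Fs}\eta$ and
$$
u(0)=\int_0^\infty e^{-Ns}Ww_1(s)\,ds=\lambda\tilde Z\eta,\qquad\text{where}\quad\tilde Z_{jl}=\frac{r+2\kappa_j}{r+\kappa_j+\kappa_l}Z_{jl}.
$$
Conversely, any $\eta$ arises in this way. Define $\xi$ by the formula above, let $p,w_1,u$ be the decaying solutions of (E.1), and put $w_2=u-w_1$ and $x=W^{-1}(u-\xi)$. Again $\varphi=0$, and this gives $x'=Fx+w_2$. The solution is nonzero exactly when $\eta\ne0$.

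The condition $x(0)=0$ is $(\hat z-F)\eta=\lambda\tilde Z\eta$. Hence the $\lambda$-roots are the eigenvalues with nonnegative real part of
$$
F+\lambda Y,\qquad Y=\tilde Z-I .
$$
By the choice of $Z$, we can make $Y$ any real matrix.

*The choice of $Y$.* The complement of $S'$ in $(0,\infty)$ is a finite union of intervals $[\lambda_1,\lambda_2]$, with $0<\lambda_1\le\lambda_2$, and possibly a half-line $[\lambda_1,\infty)$. Let $F$ and $Y$ be block diagonal, with one block for each of these.

For a half-line, take $F=-1$ and $Y=1/\lambda_1$. For a bounded interval, take
$$
F=\begin{pmatrix}-1&0\\0&-2\end{pmatrix},\qquad Y=\begin{pmatrix}y&1\\-y^2-q&-y\end{pmatrix},\qquad q=\frac2{\lambda_1\lambda_2},\quad y=q(\lambda_1+\lambda_2).
$$
Then $F+\lambda Y$ has trace $-3$ and determinant $q(\lambda-\lambda_1)(\lambda-\lambda_2)$.

In both cases, the block fails to be stable exactly on the given interval, and it has a positive eigenvalue in the interior of that interval. If the complement of $S'$ is empty, take $F=-1$ and $Y=0$. Theorem 1 completes the proof. ∎

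## Appendix F. Proof of Theorem 3

**F.1. Forecasts.** Let $E_\omega(t)=e^{2\pi i\omega t}$, and let sums range over $\Omega\cup(-\Omega)$. Write $\bar f^t=\sum_\omega a_\omega(t)E_\omega$. The vector $a=(a_\omega)$ belongs to the real vector space in which $a_{-\omega}$ is the conjugate of $a_\omega$.

The Gram matrix of the functions $E_\omega$ on $[0,t]$ is positive definite and equals $tI+O(1)$. Hence, with constants that are uniform for $t$ bounded away from zero,
$$
|a(t)|+\|f^t\|\le Ch(t).
$$
Let $\varphi(t)=\bar y(t)-\bar f^t(t)$ be the forecast error. Differentiating the normal equations gives
$$
\dot a_\omega=t^{-1}E_{-\omega}\,\varphi+O(\rho/t^2).\tag{F.1}
$$
In particular, $\dot a=O(\rho/t)$.

As in Lemma 6, Gronwall's inequality bounds $\rho$ on any fixed bounded interval by a constant times its initial value. When $\Omega=\{0\}$, the forecast is a plain average, so $\|f^t\|\le\sup_{u\le t}\|y(u)\|$, and likewise for differences. In that case, this bound on $\rho$ and the construction in Section C.1 also apply with $t_0=0$.

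**F.2. The case of stable $D_\lambda$.** *The response to a fixed forecast.* For $\zeta=2\pi i\omega$, consider the equations
$$
\zeta d_\omega=Fd_\omega+G\varphi_\omega,\qquad \zeta\eta_\omega=(F-\lambda)\eta_\omega+\lambda d_\omega,\qquad \varphi_\omega=K(\omega)a_\omega+L\eta_\omega.\tag{F.2}
$$
Since $\zeta-D_\lambda$ is invertible, they have a unique solution, which is linear in $a_\omega$. Eliminating $d_\omega$ and $\eta_\omega$ shows that the inverse in the definition of $K_\lambda(\omega)$ exists, and that $\varphi_\omega=K_\lambda(\omega)a_\omega$.

*Fast variables.* Fix a small $\epsilon>0$ and a large date $t_1$. Consider an initial segment of $[t_1,4t_1]$ on which $\rho^+=\sup\rho$ is so small that the errors in (B.1) and (C.1) are at most $\epsilon\rho^+$. For a sufficiently small fixed $\nu>0$, put
$$
\mathcal R(t)=(\epsilon+1/t_1)\rho^++e^{-\nu(t-t_1)}\rho(t_1).
$$
The constants below depend on neither $\epsilon$ nor $t_1$. Define
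$$
d(t)=\bar x^t-\sum_\omega(2\pi i\omega-F)^{-1}Ga_\omega(t)E_\omega(t),\qquad \eta(t)=\lambda\int_{t_1}^te^{(F-\lambda)(t-u)}d(u)\,du .
$$
By Lemma 3, the action chosen at date $u$ for date $t\ge u$ is
$$
b^u(t-u)=\sum_\omega(K(\omega)+I)a_\omega(u)E_\omega(t)+Le^{F(t-u)}d(u)+O(\epsilon\rho^+).
$$
Substitute this into (C.3) at $s=0$, and use $|a(t)-a(u)|\le C(t-u)\rho^+/t_1$. We obtain
$$
\varphi=\sum_\omega K(\omega)a_\omega E_\omega+L\eta+O(\mathcal R).
$$
By (B.1), (F.1), and the definitions of $d$ and $\eta$,
$$
\dot d=Fd+G\varphi+O(\mathcal R),\qquad \dot\eta=(F-\lambda)\eta+\lambda d .
$$

Let $\Xi=(d,\eta)-\sum_\omega(d_\omega,\eta_\omega)E_\omega$, where $(d_\omega,\eta_\omega)$ solves (F.2) for the current $a_\omega(t)$. Then $\dot\Xi=D_\lambda\Xi+O(\mathcal R)$ and $\Xi(t_1)=O(\rho(t_1))$. Since $D_\lambda$ is stable, $\Xi=O(\mathcal R)$. Therefore
$$
\varphi=\sum_\omega K_\lambda(\omega)a_\omega E_\omega+O(\mathcal R),\qquad |\bar x^t|\le C|a(t)|+C\mathcal R(t).\tag{F.3}
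$$

*Slow variables.* Substitute (F.3) into (F.1) and integrate from $t_1$. Integration by parts shows that each term containing $E_{\omega'-\omega}$, with $\omega'\ne\omega$, contributes $O(\rho^+/t_1)$. The integral of $\mathcal R(t)/t$ is $O((\epsilon+1/t_1)\rho^+)$. Let $\mathbf K=\operatorname{diag}(K_\lambda(\omega))$. Gronwall's inequality gives
$$
a(t)=e^{\mathbf K\log(t/t_1)}a(t_1)+O\big((\epsilon+1/t_1)\rho^+\big).\tag{F.4}
$$

By (C.1), (F.3), and (F.4), both $\|b^t\|$ and $|\bar x^t|$ are at most $C|a(t_1)|+C\mathcal R(t)$. By (C.4) and (B.2), the same bound holds for $\|w^t\|+\|x^t\|$. Moreover,
$$
h(t)\le\frac{t_1}th(t_1)+\frac1t\int_{t_1}^t\|w^u\|\,du .
$$
Together, these give
$$
\rho(t)\le\frac{t_1}t\rho(t_1)+C|a(t_1)|+C\mathcal R(t).\tag{F.5}
$$
For small $\epsilon$ and large $t_1$, (F.5) implies $\rho^+\le C\rho(t_1)$. By continuation, all the estimates hold on the whole of $[t_1,4t_1]$ if $\rho(t_1)$ is small.

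*Conclusion.* Equations (F.4) and (F.5) give (A.1) at the dates $4^kt_1$, with $X_k=a(4^kt_1)$, $T=e^{\mathbf K\log4}$, and $\vartheta=\frac14$. The error parameter is arbitrarily small when $t_1$ is large and $\rho$ is small.

If all $K_\lambda(\omega)$ are stable, Lemma 1(a) shows that $\rho\to0$ when $\rho(t_1)$ is small. Section F.1 covers the interval $[t_0,t_1]$. This proves part 1.

If some $K_\lambda(\omega)$ is unstable, let $t_1=t_0$ be large. Since $T$ is a matrix with an eigenvalue of modulus above $1$, it admits a circle as in Lemma 1(b). Start with $w=0$, $x=0$, and a common record $\sum_\omega a_\omega E_\omega$, where $a\ne0$ is small and belongs to the outer spectral subspace. Then $\rho(t_0)\le C|a|$. By Lemma 1(b), $\rho$ cannot remain small.

**F.3. The case of unstable $D_\lambda$.** Let $X(t)=(\bar w^t,\bar x^t,\bar f^t(t+\cdot))$. Let $\tilde T_\tau$ be the linear semigroup on such triples in which the forecast is only shifted in time, while $(w,x)$ follows (D.2) with $B(f,x)$ in place of $B(w,x)$.

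The forecast belongs to a finite-dimensional space, and the path of $x$ depends compactly on the initial state, as in Step 3 of Lemma 5. Hence $\tilde T_\tau$ is the sum of a compact operator and the operator $X\mapsto(e^{-\lambda\tau}w(\tau+\cdot),0,0)$. By the Fact, its spectrum outside the unit disc is finite.

Let $(d,\eta)$ be an eigenvector of $D_\lambda$ with eigenvalue $z$, where $\operatorname{Re}z>0$. Then $d\ne0$, since $F-\lambda I$ is stable. Direct substitution shows that
$$
w^\tau(s)=e^{z\tau}Le^{Fs}\eta,\qquad x^\tau=e^{z\tau}d,\qquad f=0
$$
is a path of $\tilde T_\tau$. So $\tilde T_\ell$ admits a circle as in Lemma 1(b).

Now repeat the proof of Lemma 6 on $[t_1,t_1+\ell]$. By (F.1), holding the coefficients fixed adds an error of at most $C_\ell\rho(t_1)/t_1$ to (D.6) and (D.7). Also,
$$
h(t_1+\ell)\le h(t_1)+C_\ell\rho(t_1)/t_1 .
$$
Thus, if $t_0$ is large and $\rho$ remains small, (A.1) holds at the dates $t_0+k\ell$, with $T=\tilde T_\ell$ and $\vartheta=1$.

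Every small real triple $X$ can be realized with identical cohorts and a record that coincides with its forecast. In that case, $\rho(t_0)\le C\|X\|$. Choose $X\ne0$ in the outer spectral subspace. By Lemma 1(b), $\rho$ cannot remain small. This completes the proof of part 2. ∎
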